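# LIPSCHITZ STABILITY IN THE SUPREMUM NORM OF OPTIMAL STATES FOR STATE-CONSTRAINED PARABOLIC BOUNDARY CONTROL IN DIMENSIONS TWO AND THREE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study coercive linear-quadratic parabolic control problems in smooth domains of dimension two or three, with smooth leading coefficients. The control acts on the whole boundary and is unconstrained, while the boundary values of the state are subject to pointwise bounds. We prove that the optimal state is Lipschitz continuous in the supremum norm with respect to bounded perturbations of the linear part of the objective, the right-hand side, the boundary condition and the initial value. No constraint qualification beyond feasibility and no information on the contact set are needed. The optimal control is Lipschitz continuous in $L^q$ for $q<2$, and for $q=2$ if the initial value is fixed. Both ranges are sharp. As a consequence, the Lagrange-Newton method for nonlinear boundary conditions converges locally quadratically, uniformly in the state, at bounded stationary points satisfying the coercivity condition.

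**Key words.** Boundary control, parabolic equation, pointwise state constraints, Lipschitz stability, supremum norm, weighted positivity, Lagrange-Newton method

**AMS subject classifications.** 49K20, 49K40, 49M15

**1. Introduction.** The sensitivity analysis of nonlinear control problems and the convergence theory of Newton-type methods both rest on Lipschitz estimates for perturbed linear-quadratic problems. Superposition operators are differentiable in $L^\infty$ but in general not in $L^2$, so these estimates are needed in the supremum norm, at least for the state. For parabolic equations with bounds on the controls they were established by Tröltzsch [21], who raised an $L^2$-estimate to $L^\infty$ by bootstrapping. Applications to semilinear problems followed in [15], [22]. State constraints were left aside in [21], because they lead to adjoint equations with measure data, cf. Casas [4].

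Stability under pure state constraints has been investigated for ordinary differential equations by Malanowski [14] and by Dontchev and Hager [7], and for elliptic equations by Griesse [9]. For parabolic problems with mixed constraints we mention Khanh [11]. Under pure state constraints, the usual argument estimates the control in $L^2$ and reaches the supremum norm of the state by an embedding. This is impossible for parabolic boundary control, where $L^2$-controls generate unbounded states. The same obstacle is familiar from the theory of second order conditions, see [18], [6], [5]. To our knowledge, no Lipschitz estimate in the supremum norm has been available for this class of problems.

In this paper we prove such an estimate in dimensions two and three (Theorem 5.1). Its constant is independent of the bounds on the state. The contact set is arbitrary, and the initial state may touch the bounds. The result cannot come from a bootstrapping of the controls: they fail to be Lipschitz stable in every $L^q$ with $q>2$, and even in $L^2$ if the initial value varies (Theorem 5.2). We also deduce quadratic convergence of the Lagrange-Newton method (Corollary 5.3).

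The proof reduces the problem to an equation on the lateral boundary whose principal part is $(-\partial_t^2+\Delta_\Gamma^2)^{1/2}+V$. Nothing is known about the potential $V$ except that $V\ge0$, and no maximum principle is available. We add a second time variable, in the spirit of the extension method of Caffarelli and Silvestre [3], and arrive at the local operator $-\partial_t^2-\partial_s^2+\Delta^2$. Then we test with the solution multiplied by the fundamental solution. This method of weighted positivity was developed for elliptic operators by Maz'ya [17], see also Mayboroda and Maz'ya [16] and, for the fractional Laplacian, Eilertsen [8]. The main new ingredients are the positivity for our anisotropic operator and a second weight, which permits bounded initial perturbations.

Unlike [21], we do not admit control constraints, nor distributed or initial controls. State constraints in the whole cylinder are covered when the maximum principle reduces them to the boundary, as in the example of section 5. Dimensions above three remain open. For the related polyharmonic problem, boundedness can fail in high dimensions, see Li [13].

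**2. The optimal control problem.** Let $Q=\Omega\times(0,T)$, $\Sigma=\Gamma\times(0,T)$, and $\mathcal Ly=y_t-\operatorname{div}(\mathcal A\nabla y)$. The state $y$ and the control $u\in L^2(\Sigma)$ are coupled by

$$
\begin{aligned}
\mathcal Ly+b_Q\,y&=e_Q&&\text{in }Q,\\
\partial_\nu y+b_\Sigma\,y&=e_\Sigma+u&&\text{on }\Sigma,\\
y(0)&=e_\Omega&&\text{in }\Omega .
\end{aligned}\tag{2.1}
$$

Here $\partial_\nu y=\nu\cdot\mathcal A\nabla y$, and $\nu$ is the outward unit normal. The objective contains the quadratic form

$$
\mathbf Q(y,u)=\int_\Omega q_T\,y(T)^2dx+\int_QF_{yy}\,y^2dxdt+\int_\Sigma(G_{yy}y^2+2G_{yu}yu+G_{uu}u^2)\,dSdt .
$$

The following assumptions are in force throughout.

**(A1)** $\Omega\subset\mathbb R^N$, $N\in\{2,3\}$, is a bounded domain with $C^\infty$-boundary $\Gamma$. The matrix $\mathcal A=\mathcal A(x)$ is symmetric, positive definite and of class $C^\infty$ on $\bar\Omega$.

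**(A2)** $b_Q,b_\Sigma,q_T,F_{yy},G_{yy},G_{yu}$ are bounded and measurable, and $G_{uu}\in C^\infty(\bar\Sigma)$ is positive. The bounds $y_a\le y_b$ are measurable on $\Sigma$, $y_a$ is bounded above, and $y_b$ is bounded below. The values $y_a=-\infty$ and $y_b=+\infty$ are allowed.

**(AC)** There is an $\alpha>0$ with $\mathbf Q(y,u)\ge\alpha\|u\|^2_{L^2(\Sigma)}$ whenever $(y,u)$ solves (2.1) with $e_Q=0$, $e_\Sigma=0$, $e_\Omega=0$.

A *perturbation* is a vector $\eta=(e,g)$ of bounded measurable functions $e=(e_Q,e_\Sigma,e_\Omega)$, $g=(g_T,g_Q,g_\Sigma,g_u)$. The sum of their supremum norms is denoted by $\|\eta\|_\infty$. We consider the problem

**(QP$_\eta$)** *minimize*

$$
J_\eta(y,u)=\tfrac12\mathbf Q(y,u)+\int_\Omega g_T\,y(T)\,dx+\int_Qg_Q\,y\,dxdt+\int_\Sigma(g_\Sigma y+g_uu)\,dSdt
$$

*subject to (2.1) and to the state constraints*

$$
y_a\le y\le y_b\quad\text{a.e. on }\Sigma. \tag{2.2}
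$$

We call $\eta$ *admissible* if (QP$_\eta$) has a feasible pair. Generic constants $c$ never depend on $\eta$, $y_a$ or $y_b$.

**3. Boundary values of weak solutions.** For square integrable data, (2.1) has a unique weak solution in $W(0,T)=\{y\in L^2(0,T;H^1(\Omega)):y_t\in L^2(0,T;H^1(\Omega)')\}$. We use three known facts.

(F1) The map from the three right-hand sides to $(y,y|_\Sigma,y(T))$ is continuous from $L^s$ to $L^{s+s_*}$ for all $s\ge2$, with a fixed $s_*>0$ [21, Thm. 3.3]. The same holds for backward equations.

(F2) If $e_Q=0$ and $e_\Omega=0$, then $\|y\|_{L^\infty(Q)}\le c\|y\|_{L^\infty(\Sigma)}$ by the weak maximum principle.

(F3) The Dirichlet problem for $\mathcal L+b_Q$ has maximal regularity in $W^{2,1}_s(Q)$. Its Green function satisfies, for $x\in\Gamma$ and $\sigma=t-t'>0$,

$$
|\partial_{\nu(x)}G(x,t;x',t')|\le c\operatorname{dist}(x',\Gamma)\,\sigma^{-(N+2)/2}e^{-|x-x'|^2/(c\sigma)}. \tag{3.1}
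$$

For (F3) see [12, Ch. IV, §§9, 16]. If $b_Q=0$, the Gaussian bound for $\nabla_xG$ given there yields one for $\nabla_x\nabla_{x'}G$ by symmetry and the semigroup property, and (3.1) follows. Bounded $b_Q$ is covered by comparison.

Put $d=N-1$. We equip $\Gamma$ with the Riemannian metric induced by $\mathcal A^{-1}$. Let $\Delta_\Gamma$ be its Laplace-Beltrami operator and $dS_0$ its measure. Define smooth positive functions $\gamma,\kappa,\omega$ by

$$
dS=\gamma\,dS_0,\qquad\kappa=(\gamma G_{uu})^{-1/2},\qquad\kappa\,\omega=(\nu\cdot\mathcal A\nu)^{1/2}.
$$

The norms $\|\cdot\|_s$, the inner product $(\cdot,\cdot)$ and adjoints on $\Sigma$ or $\Gamma\times\mathbb R$ refer to $dS_0\,dt$. Functions on $\Sigma$ are extended by zero.

For $X=(x,t)$ and $X'=(x',t')$ let $|X-X'|=|x-x'|+|t-t'|^{1/2}$. The associated balls $B_r(X)\subset\Gamma\times\mathbb R$ have measure at most $cr^{d+2}$. For $1\le q<2$ and $v$ defined on $\Sigma$ we introduce a Morrey norm and an abbreviation,

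$$
\|v\|_{\mathcal M^q}=\sup_{X,\;0<r\le1}r^{1-(d+2)/q}\|v\|_{L^q(B_r(X))},\qquad[v]=\|v\|_{\mathcal M^1}^{4/5}\|v\|_1^{1/5}.
$$

As $d+2<5$, the embeddings $L^5(\Sigma)\subset\mathcal M^q\subset\mathcal M^1\cap L^q(\Sigma)$ are continuous. The function $t^{-1/2}$ belongs to $\mathcal M^q$. For $n>0$ set

$$
P_nv(X)=\int_\Sigma n\,(n+|X-X'|)^{-d-3}\,|v(X')|\,dX'.
$$

Summation over dyadic shells gives $\|P_nv\|_\infty\le cn^{-1}\|v\|_{\mathcal M^1}$ and the first of the estimates

$$
\|P_nv\|_s\le c\|v\|_s\quad(1\le s\le\infty),\qquad\|P_nv\|_5\le c\,n^{-4/5}[v]. \tag{3.2}
$$

The second one follows by interpolation between $L^1$ and $L^\infty$.

Let $A=1-\Delta_\Gamma$. The kernel $k_\sigma$ of $e^{-\sigma A}$ obeys the standard bounds (cf. [2, Ch. 2])

$$
|\nabla^i_xk_\sigma(x,x')|\le c_i\,\sigma^{-(d+i)/2}\exp\big(-\sigma/2-|x-x'|^2/(c_i\sigma)\big). \tag{3.3}
$$

Our model for the Dirichlet-to-Neumann map is the normal operator $\Lambda=(\partial_t+A)^{1/2}$ in $L^2(\Gamma\times\mathbb R)$. With $(H_\sigma v)(t)=e^{-\sigma A}v(t-\sigma)$, we have the subordination formulas (cf. [20])

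$$
\Lambda=\int_0^\infty\frac{I-H_\sigma}{\sqrt{4\pi}\,\sigma^{3/2}}\,d\sigma,\qquad
e^{-n\Lambda}=\int_0^\infty\frac{n\,e^{-n^2/4\sigma}}{\sqrt{4\pi}\,\sigma^{3/2}}H_\sigma\,d\sigma,\qquad
\Lambda^{-1}=\int_0^\infty e^{-n\Lambda}dn . \tag{3.4}
$$

All these operators are causal. By (3.3), the kernel of $\Lambda^{-1}$ is bounded by $c|X-X'|^{-d-1}$, and that of $\Lambda$ is bounded off the diagonal by $c|X-X'|^{-d-3}$. Moreover,

$$
|\nabla^ie^{-n\Lambda}v|\le c\,n^{-i}e^{-n/2}P_nv,\qquad i=0,1,2. \tag{3.5}
$$

In particular, $\Lambda^{-1}$ maps $L^5(\Sigma)$ into $L^\infty(\Gamma\times\mathbb R)$, and the operator $Sh=(\Lambda^{-1}h)|_\Sigma$ is compact in $L^2(\Sigma)$ and $L^5(\Sigma)$.

LEMMA 3.1. *There is a linear operator $R$ such that $I+R$ is an isomorphism of $L^2(\Sigma)$ and of $L^5(\Sigma)$, and such that the state $y[h]$ associated with $e=0$ and the control $u[h]=\kappa(I+R)h$ satisfies*

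$$
y[h]|_\Sigma=\omega^{-1}Sh. \tag{3.6}
$$

*For all $v\in L^2(\Sigma)\cap\mathcal M^1$,*

$$
\|Rv\|_5+\|R^*v\|_5+\|S^*v\|_5\le c\,[v]. \tag{3.7}
$$

*Proof:* Let $n$ be the distance to $\Gamma$ in the metric $\mathcal A^{-1}$. We use boundary normal coordinates $(x,n)\in\Gamma\times[0,n_0]$, $n_0\le1$. Then $\partial_\nu=-\kappa\omega\,\partial_n$. The operator $\mathcal L$ differs from $\partial_t-\partial_n^2-\Delta_\Gamma$ by spatial derivatives of first order and by tangential derivatives of second order with coefficients $O(n)$.

Let $h$ be smooth with compact support in $\Sigma$. Choose a cut-off function $\chi(n)$ that equals one near $0$ and vanishes near $n_0$, and put

$$
Z(n)=\int_n^\infty e^{-n'\Lambda}h\,dn',\qquad Y=\chi\,\omega^{-1}Z,\qquad F_h=(\mathcal L+b_Q)Y .
$$

Then $Y=\omega^{-1}Sh$ and $\partial_\nu Y=\kappa h$ on $\Sigma$, and $Y$ vanishes at $t=0$. Since $\partial_n^2Z=(\partial_t+A)Z$, we obtain from (3.5)

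$$
|F_h(n)|\le c\,(n|\nabla^2Z|+|\nabla Z|+|\partial_nZ|+|Z|)\le cP_nh+c\int_n^\infty\Big(1+\frac1{n'}\Big)e^{-n'/2}P_{n'}h\,dn',
$$

where $\nabla$ is tangential. Hence (3.2) gives

$$
\|F_h(n)\|_s\le c\,(1+|\log n|)\|h\|_s,\qquad\|F_h(n)\|_5\le c\,n^{-4/5}[h]. \tag{3.8}
$$

Let $y^0$ solve $(\mathcal L+b_Q)y^0=-F_h$ with zero initial and Dirichlet data, and define

$$
Rh=\kappa^{-1}(\partial_\nu y^0+b_\Sigma\,\omega^{-1}Sh).
$$

Then $Y+y^0$ is the state for the control $\kappa(I+R)h$, which proves (3.6). The definitions of $F_h$ and $Rh$, the above bounds and (3.6) extend to all $h\in L^2(\Sigma)$.

By (3.8), $h\mapsto y^0$ is continuous from $L^s(\Sigma)$ to $W^{2,1}_s(Q)$. Thus $R$ is compact in $L^s(\Sigma)$ for $s=2,5$. If $(I+R)h=0$, then $y[h]=0$, so $Sh=0$, and $h=0$ by causality. The Fredholm alternative shows that $I+R$ is invertible.

Finally, (3.1), (3.4) and (3.5) imply

$$
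|Rh|\le c\int_0^{n_0}P_n(F_h(n))\,dn+c|Sh|,\qquad|Sh|+|S^*h|\le c\int_0^\infty e^{-n/2}P_nh\,dn .
$$

The bounds for $R$ and $S^*$ follow from (3.2) and (3.8). The kernel of $P_n$ is symmetric, so

$$
|(Rh,v)|\le c\,\|h\|_{5/4}\int_0^\infty(1+|\log n|)\,e^{-n/2}\|P_nv\|_5\,dn\le c\,\|h\|_{5/4}[v].
$$

This is the bound for $R^*$. □

From now on $q\in[1,2)$ is fixed, constants may depend on $q$, and

$$
|||h|||=\|Sh\|_\infty+\|h\|_{\mathcal M^q}.
$$

This norm is finite on $L^5(\Sigma)$. If $0\le V\in L^\infty(\Sigma)$, then $I+S^*VS$ is positive definite in $L^2(\Sigma)$, and by compactness it is also invertible in $L^5(\Sigma)$. The following estimate is our main tool. It is proved in section 6.

THEOREM 3.2. *Let $0\le V\in L^\infty(\Sigma)$, and let $f',f''\in L^5(\Sigma)$ satisfy $\|f'\|_5\le M$ and $|f''|\le Mt^{-1/2}$. Then the solution of*

$$
h+S^*VSh=f'+f'' \tag{3.9}
$$

*satisfies $|||h|||\le cM$, where $c$ does not depend on $V$.*

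**4. Optimality conditions and penalization.** To avoid measure multipliers, we work with the problems

**(QP$_\eta^\varepsilon$)** *minimize* $\;J_\eta(y,u)+\frac1{2\varepsilon}\int_\Sigma\Pi(y)^2dSdt\;$ *subject to (2.1)*,

where $\Pi(y)=y-\min\{y_b,\max\{y_a,y\}\}$. The function $\Pi$ is nondecreasing in $y$ with Lipschitz constant one, and $\Pi(0)\in L^\infty(\Sigma)$.

LEMMA 4.1. *For every $\eta$ and $\varepsilon>0$, (QP$_\eta^\varepsilon$) has a unique optimal control $u^\varepsilon_\eta$. It belongs to $L^5(\Sigma)$, and for fixed $\varepsilon$ it depends continuously on $\eta$ in the $L^2$-norms. If $\eta$ is admissible, then (QP$_\eta$) has a unique solution $(y_\eta,u_\eta)$, and $u_\eta^\varepsilon\rightharpoonup u_\eta$ in $L^2(\Sigma)$ as $\varepsilon\to0$.*

*Proof:* By (AC), both reduced objectives are continuous and uniformly convex on $L^2(\Sigma)$. The feasible set of (QP$_\eta$) is closed and convex. This gives existence and uniqueness. The gradient of the penalized objective is strongly monotone in $u$ and Lipschitz in $\eta$, which gives the continuous dependence.

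The penalized solution satisfies $G_{uu}u=-(p^\varepsilon+G_{yu}y+g_u)$. Here $p^\varepsilon$ solves the backward equation with distributed, boundary and terminal data

$$
F_{yy}y+g_Q,\qquad G_{yy}y+G_{yu}u+g_\Sigma+\varepsilon^{-1}\Pi(y),\qquad q_Ty(T)+g_T.
$$

By (F1), $u\in L^s$ implies $u\in L^{s+s_*}$. As in [21], finitely many steps give $u\in L^5(\Sigma)$.

For admissible $\eta$, the penalized optimal values do not exceed $J_\eta(y_\eta,u_\eta)$. Hence $u^\varepsilon_\eta$ is bounded in $L^2(\Sigma)$ and $\Pi(y^\varepsilon_\eta)\to0$. By weak lower semicontinuity, every weak limit is feasible and optimal. □

We now express the optimality condition in the variable $h$ of Lemma 3.1. Given $(y,u)$ and $g$, let $p$ solve

$$
-p_t-\operatorname{div}(\mathcal A\nabla p)+b_Qp=F_{yy}y+g_Q,\qquad\partial_\nu p+b_\Sigma p=0,\qquad p(T)=q_Ty(T)+g_T .
$$

By (3.6) and $\gamma\kappa G_{uu}=\kappa^{-1}$, the derivative of $J_\eta$ at $(y,u)$ in the direction $(y[\tilde h],u[\tilde h])$ equals $(\mathcal G(y,u,g),\tilde h)$, where

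$$
\begin{aligned}
\mathcal G(y,u,g)={}&(I+R^*)\big(\kappa^{-1}u+\gamma\kappa\,(G_{yu}y+g_u+p)\big)\\
&+S^*\big(\gamma\omega^{-1}(G_{yy}y+G_{yu}u+g_\Sigma)\big).
\end{aligned}\tag{4.1}
$$

The map $\mathcal G$ is linear. Define $\mathcal K$ by $(I+\mathcal K)h=\mathcal G(y[h],u[h],0)$. Then (AC) and Lemma 3.1 give

$$
((I+\mathcal K)h,h)=\mathbf Q(y[h],u[h])\ge c^{-1}\|h\|_2^2. \tag{4.2}
$$

LEMMA 4.2. *For $h\in L^5(\Sigma)$,*

$$
\|\mathcal Kh\|_5\le c\,|||h|||^{4/5}\min\{|||h|||,\|h\|_2\}^{1/5}. \tag{4.3}
$$

*Proof:* Clearly $[h]$ is bounded by the right-hand side of (4.3). Let $y=y[h]$. The functions $y$, $y|_\Sigma$, $y(T)$ are bounded in $L^\infty$ by $c|||h|||$, owing to (3.6) and (F2), and in $L^2$ by $c\|h\|_2$. By interpolation between $L^1$ and $L^\infty$, their $L^5$-norms are bounded by the right-hand side of (4.3). By (F1), so is $\|p\|_5$. Now insert $u=\kappa(h+Rh)$ in (4.1) and apply (3.7) to each term, using $[v]\le c\|v\|_5$ where $v$ has already been estimated in $L^5$. □

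Let $\|\eta\|_*$ be defined like $\|\eta\|_\infty$, but with $g_\Sigma$ measured in $\mathcal M^1$. Then $\|\eta\|_*\le c\|\eta\|_\infty$.

LEMMA 4.3. *Let $(y,u)$ be the difference of the solutions of (QP$^\varepsilon_{\eta_1}$) and (QP$^\varepsilon_{\eta_2}$), and let $\eta=\eta_1-\eta_2=(e,g)$ with $e_\Omega\in C_0^\infty(\Omega)$. Then $y=y[h]+y_e$ and $u=u[h]+u_e$, where*

$$
|y_e|\le c\|\eta\|_*,\qquad|u_e|\le c\,\big(\|\eta\|_*+t^{-1/2}\|e_\Omega\|_{L^\infty(\Omega)}\big), \tag{4.4}
$$

*and $h\in L^5(\Sigma)$ solves*

$$
h+\mathcal Kh+S^*VSh=f'+f'' \tag{4.5}
$$

*with $0\le V\in L^\infty(\Sigma)$, $\|f'\|_5\le c\|\eta\|_*$ and $f''=-\kappa^{-1}u_e\in L^5(\Sigma)$. The constants do not depend on $\varepsilon$.*

*Proof:* Let $y_e$ solve $(\mathcal L+b_Q)y_e=e_Q$, $y_e|_\Sigma=0$, $y_e(0)=e_\Omega$, and set $u_e=\partial_\nu y_e-e_\Sigma$. Then $u_e\in L^5(\Sigma)$ by maximal regularity, and (4.4) follows from the maximum principle and (3.1).

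The pair $(y-y_e,u-u_e)$ solves (2.1) with $e=0$. By Lemmas 3.1 and 4.1 it equals $(y[h],u[h])$ for some $h\in L^5(\Sigma)$. In particular, $y|_\Sigma=\omega^{-1}Sh$.

The two penalized states $y_1,y_2$ satisfy $\varepsilon^{-1}(\Pi(y_1)-\Pi(y_2))=V_0\,y$ on $\Sigma$, with $0\le V_0\le\varepsilon^{-1}$. Subtracting the two optimality conditions gives

$$
\mathcal G(y,u,g)+S^*VSh=0,\qquad V=\gamma\omega^{-2}V_0 .
$$

This is (4.5) with $f'+f''=-\mathcal G(y_e,u_e,g)$. The bound for $f'$ follows from (4.1), (F1) and (3.7), since $[u_e]+[g_\Sigma]\le c\|\eta\|_*$. □

**5. $L^\infty$-stability.** We can now prove the main result.

THEOREM 5.1. *Assume (A1), (A2), (AC), and let $1\le q<2$. There is a constant $l$, independent of $y_a$ and $y_b$, such that the solutions $(y_i,u_i)$ of (QP$_{\eta_i}$) satisfy*

$$
\|y_1-y_2\|_{L^\infty(Q)}+\|u_1-u_2\|_{L^q(\Sigma)}+\|u_1-u_2\|_{\mathcal M^q}\le l\,\|\eta_1-\eta_2\|_\infty \tag{5.1}
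$$

*for all admissible $\eta_1,\eta_2$. If the two initial values coincide, then also $\|u_1-u_2\|_{L^2(\Sigma)}\le l\,\|\eta_1-\eta_2\|_\infty$.*

*Proof:* The norms on the left are weakly lower semicontinuous in $L^2$. By Lemma 4.1 it is therefore enough to treat the penalized problems, uniformly in $\varepsilon$. For fixed $\varepsilon$ we may assume that the difference of the initial values lies in $C_0^\infty(\Omega)$, since it can be approximated in $L^2$ by such functions without increasing its supremum norm. We use the notation of Lemma 4.3.

The right-hand side of (4.5) is not controlled in $L^2$, so we remove it first. Let $h_1$ solve (3.9). Theorem 3.2 and (4.3) give

$$
|||h_1|||+\|\mathcal Kh_1\|_5\le c\|\eta\|_* .
$$

The remainder $h_2=h-h_1\in L^5(\Sigma)$ solves

$$
h_2+\mathcal Kh_2+S^*VSh_2=-\mathcal Kh_1 .
$$

Testing with $h_2$ and using (4.2) and $V\ge0$, we find $\|h_2\|_2\le c\|\eta\|_*$. Next we move $\mathcal Kh_2$ to the right-hand side and apply Theorem 3.2 and (4.3) again:

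$$
|||h_2|||\le c\|\eta\|_*+c\,|||h_2|||^{4/5}\|\eta\|_*^{1/5}.
$$

Since $|||h_2|||$ is finite, Young's inequality yields $|||h_2|||\le c\|\eta\|_*$, and hence $|||h|||\le c\|\eta\|_*$.

The bound for $y=y[h]+y_e$ now follows from (3.6), (F2) and (4.4). The bound for $u=\kappa(h+Rh)+u_e$ follows from (3.7) and (4.4). If $e_\Omega=0$, then $\|u_e\|_2+\|f'+f''\|_2\le c\|\eta\|_*$, and testing (4.5) with $h$ gives the $L^2$-estimate. □

**Remark:** The estimate of $y_1-y_2$ carries over to its traces on $\Sigma$ and at every time $t\in[0,T]$. The proof gives the theorem with $\|\eta_1-\eta_2\|_*$ on the right. In this form it also holds for unbounded $g_{\Sigma,i}\in L^2(\Sigma)\cap\mathcal M^1$. Indeed, truncating both functions at the same level does not increase the modulus of their difference, and $u_\eta$ depends continuously on $g_\Sigma$ in $L^2$.

The assertions on the control cannot be improved in the scale of Lebesgue spaces.

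THEOREM 5.2. *Let $\mathcal A=I$, $b_Q=0$, $b_\Sigma=0$, $\mathbf Q=\|u\|^2_{L^2(\Sigma)}$, $y_a=-\infty$, $y_b=0$. In every $L^\infty$-neighborhood of $\eta=0$, the quotient $\|u_{\eta_1}-u_{\eta_2}\|_{L^s(\Sigma)}/\|\eta_1-\eta_2\|_\infty$ is unbounded*

*a) for each $s>2$, along admissible pairs that differ only in $g_u$;*

*b) for $s=2$, along admissible pairs that differ only in $e_\Omega$.*

*Proof:* The map $\eta\mapsto u_\eta$ is positively homogeneous, so the size of the perturbations plays no role. All components other than $g_u$ and $e_\Omega$ will be zero. Let $S_N$ map $u$ to $y|_\Sigma$ for $e=0$. Its kernel is the Neumann heat kernel $G_N>0$. The two-sided Gaussian bounds for $G_N$ [10] imply

$$
c^{-1}t^{-1/2}\le\int_\Gamma G_N(x,x',t)\,dS(x')\le c\,t^{-1/2},\qquad x\in\Gamma,\ 0<t\le T. \tag{5.2}
$$

Let $\mu=\mu(t)\ge0$ be bounded and $p=S_N^*\mu$. Define $\eta_1$ by $g_u=-p$, $e_\Omega=0$. Every feasible $u$ satisfies $(g_u,u)=-(\mu,S_Nu)\ge0$, so $u_{\eta_1}=0$. Below, $\ell>0$ tends to zero.

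a) Let $\mu=1/\ell$ on $(T/2-\ell,T/2)$ and $\mu=0$ elsewhere. Then $p=0$ for $t>T/2$. By (5.2), $p\le c\,(T/2-t+\ell)^{-1/2}$ for $t<T/2$, and $\|p\|_s\ge c^{-1}\ell^{1/s-1/2}$. A second application of (5.2) gives

$$
S_Np\le c\sqrt t\,|\log\ell|\le L\,S_N1,\qquad L=c'|\log\ell| .
$$

Thus $p-L$ is feasible. It is the unconstrained minimizer for $g_u=L-p$, $e_\Omega=0$, and we take these data as $\eta_2$. The quotient equals $\|p-L\|_s/L$, which tends to infinity.

b) Let $\mu=(t+\ell)^{-1}$. By (5.2), $p\le c\,(t+\ell)^{-1/2}$ on $\Sigma$, and $p\ge c^{-1}(t+\ell)^{-1/2}$ for $t<T/3$. Hence $S_Np\le c_1$ independently of $\ell$, whereas $\|p\|_2\to\infty$. Define $\eta_2$ by $g_u=-p$, $e_\Omega=-c_1$. The unconstrained minimizer $p$ is feasible, so $u_{\eta_2}=p$. The quotient equals $\|p\|_2/c_1$. □

We turn to the application that motivated [21]. Fix $\eta$, assume $G_{yu}=0$ and $g_u=0$, and replace the boundary condition in (2.1) by

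$$
\partial_\nu y+b(y)=u,
$$

where $b\in C^2(\mathbb R)$ and $b''$ is locally Lipschitz. The Stefan-Boltzmann law is an example. The multiplier of this boundary condition is $-G_{uu}u$. At an iterate $v_k=(y_k,u_k)$, the Lagrange-Newton method therefore minimizes

$$
J_\eta(y,u)+\tfrac12\int_\Sigma G_{uu}u_k\,b''(y_k)(y-y_k)^2dSdt \tag{5.3}
$$

subject to the differential equation, the initial condition, the constraints (2.2), and

$$
\partial_\nu y+b(y_k)+b'(y_k)(y-y_k)=u.
$$

A pair is called *stationary* if it is feasible for the subproblem formed at itself and satisfies the variational inequality of that subproblem. Let

$$
\mathcal X=(W(0,T)\cap L^\infty(Q))\times(L^2(\Sigma)\cap\mathcal M^1).
$$

COROLLARY 5.3. *Let $\bar v=(\bar y,\bar u)$ be a bounded stationary pair whose subproblem satisfies (AC). If $\|v_0-\bar v\|_{\mathcal X}$ is sufficiently small, then each subproblem has a unique solution $v_{k+1}$, and*

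$$
\|v_{k+1}-\bar v\|_{\mathcal X}\le C\,\|v_k-\bar v\|_{\mathcal X}^2
$$

*with $C$ independent of $k$.*

*Proof:* We follow the scheme of Robinson [19] and Alt [1]. The map

$$
\mathcal F(y,u)=(-b(y),\,G_{uu}u\,b'(y))
$$

from $\mathcal X$ to $\mathcal Y=L^\infty(\Sigma)\times(L^2(\Sigma)\cap\mathcal M^1)$ has a locally Lipschitz derivative. All subproblems have the same set of feasible states. Written in terms of these states, the optimality condition of (5.3) for $v\in\mathcal X$ is that of (QP$_\eta$) with $b_\Sigma=0$ and $e_\Sigma=0$, after adding $\mathcal F(v_k)+\mathcal F'(v_k)(v-v_k)$ to $(e_\Sigma,g_\Sigma)$.

Let $\Xi(\xi)$ solve the subproblem at $\bar v$ with $\xi\in\mathcal Y$ added to its data $(e_\Sigma,g_\Sigma)$. This problem is feasible, since the control can compensate a change of $e_\Sigma$. By Theorem 5.1 and the remark, $\Xi:\mathcal Y\to\mathcal X$ is Lipschitz, and $\Xi(0)=\bar v$. The optimality condition of (5.3) becomes

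$$
v=\Xi\big(\mathcal F(v_k)+\mathcal F'(v_k)(v-v_k)-\mathcal F(\bar v)-\mathcal F'(\bar v)(v-\bar v)\big).
$$

For $v_k$ near $\bar v$, the right-hand side is a contraction of $\mathcal X$ with constant $1/2$. It moves $\bar v$ by $O(\|v_k-\bar v\|^2_{\mathcal X})$, so its fixed point satisfies the asserted estimate.

Finally, $S:L^2\to L^4$ is continuous by the Hardy-Littlewood-Sobolev inequality, since $d\le2$. As a form in $\partial_\nu y\in L^2(\Sigma)$, the Hessian of (5.3) thus differs from the one at $\bar v$ by $O(\|v_k-\bar v\|_{\mathcal X})$. The subproblem is uniformly convex, and the fixed point is its only solution. □

As an example we take the heating problem of [21], with bounds on the temperature in place of bounds on the control:

**(P)** Minimize $\int_\Omega(y(T)-y_T)^2dx+\lambda\int_\Sigma u^2dSdt$ subject to

$$
y_t-\Delta y=0\ \text{ in }Q,\qquad\partial_\nu y+y=u\ \text{ on }\Sigma,\qquad y(0)=y_o,\qquad y_a\le y\le y_b\ \text{ in }Q .
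$$

Here $\lambda>0$ and $y_a\le y_b$ are real constants, $y_T\in L^\infty(\Omega)$, and $y_a\le y_o\le y_b$. By the maximum principle, the constraint in $Q$ is equivalent to (2.2). The solution with $\partial_\nu y=0$ is feasible, and (AC) is obvious. Theorem 5.1 gives

$$
\|y_1-y_2\|_{L^\infty(Q)}\le l\,\big(\|y_{T,1}-y_{T,2}\|_{L^\infty(\Omega)}+\|y_{o,1}-y_{o,2}\|_{L^\infty(\Omega)}\big).
$$

This includes initial temperatures that touch the bounds, as they do when an optimization is restarted from a state on which the constraint is active.

**6. Weighted estimates.** It remains to prove Theorem 3.2. We begin in $\mathbb R^d\times\mathbb R^2$, $d\in\{1,2\}$, with points $(x,z)$. Put $\tau=|z|$ and $\delta=(|x|^4+\tau^2)^{1/4}$. The symbols $\nabla$ and $\Delta$ without subscript refer to $x$. Define

$$
\rho(x,z)=\int_{\mathbb R}(4\pi\sigma)^{-1-d/2}e^{-|x|^2/4\sigma}\,dz_3,\qquad\sigma=(\tau^2+z_3^2)^{1/2}.
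$$

The Fourier transform of the integrand in $x$ is $e^{-\sigma|\xi|^2}/(4\pi\sigma)$, the fundamental solution of $-\Delta_{(z,z_3)}+|\xi|^4$ in $\mathbb R^3$. Therefore $\rho$ is a fundamental solution of $-\Delta_z+\Delta^2$. It is smooth and positive off the origin, and $\rho(rx,r^2z)=r^{-d}\rho(x,z)$. Consequently

$$
c^{-1}\delta^{-d}\le\rho\le c\,\delta^{-d},\qquad|\nabla^i\rho|\le c\rho\,\delta^{-i}\ \ (i=1,2),\qquad|\nabla_z\rho|\le c\rho\,\delta^{-2}. \tag{6.1}
$$

The next lemma is the decisive use of the restriction $N\le3$.

LEMMA 6.1. *For $\tau>0$,*

$$
\rho_\tau+\frac\rho\tau-\Delta\rho-\frac{|\nabla\rho|^2}\rho\ge\frac{\rho}{60\,\tau}. \tag{6.2}
$$

*Proof:* With $\theta=|x|^2/4\tau$, the substitution $a=\tau/\sigma$ gives

$$
\rho=c_d\,\tau^{-d/2}\int_0^1a^{d/2-1}(1-a^2)^{-1/2}e^{-\theta a}\,da .
$$

Let $\langle\cdot\rangle$ be the mean with respect to the probability density proportional to this integrand, and put $\mu(\theta)=\langle a\rangle$. Differentiation shows that $\tau/\rho$ times the left-hand side of (6.2) equals

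$$
1-\tfrac d2(1-\mu)+\theta\langle a(1-a)\rangle-\theta\mu^2. \tag{6.3}
$$

The function $a^{d/2}(1-a)^{1/2}(1+a)^{-1/2}e^{-\theta a}$ vanishes at $a=0$ and $a=1$. Integrating its derivative, we get

$$
\theta\langle a(1-a)\rangle=\tfrac d2(1-\mu)-\Big\langle\frac a{1+a}\Big\rangle. \tag{6.4}
$$

Hence (6.3) equals $\langle(1+a)^{-1}\rangle-\theta\mu^2$. By Jensen's inequality this is at least $(1-\Psi)/(1+\mu)$, where $\Psi(\theta)=\theta\mu^2(1+\mu)$.

We have $-\mu'=\langle a^2\rangle-\mu^2\ge0$. For $d=2$, $\mu(0)=2/\pi$. For $d=1$, $\mu(0)$ is smaller, because the density has the additional decreasing factor $a^{-1/2}$. Thus $\mu<0.64$.

Moreover, $\mu=O(1/\theta)$ as $\theta\to\infty$, so $\Psi$ attains its maximum at some $\theta>0$. There, $\Psi'=0$ means

$$
\theta(\langle a^2\rangle-\mu^2)=\frac{\mu(1+\mu)}{2+3\mu}.
$$

We insert this in (6.4) and use $d\le2$ and $a/(1+a)\ge a/2$:

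$$
\theta\mu(1-\mu)\le1-\mu-\frac\mu2+\frac{\mu(1+\mu)}{2+3\mu}=1-\mu-\frac{\mu^2}{2(2+3\mu)} .
$$

As $2(2+3\mu)(1-\mu)\le5$, it follows that $\theta\mu\le1-\mu^2/5$ at the maximum point. The function $\mu(1+\mu)(1-\mu^2/5)$ increases on $[0,1]$, and its value at $0.64$ is below $0.97$. Therefore $\Psi<0.97$ everywhere, and (6.3) is at least $0.03/1.64>1/60$. □

LEMMA 6.2. *Let $U$ have compact support, be smooth near the origin, and satisfy $U,\nabla_zU,\nabla^2U\in L^2$. Then*

$$
\int\big(\nabla_zU\cdot\nabla_z(\rho U)+\Delta U\,\Delta(\rho U)\big)\ge\tfrac12U(0)^2+c^{-1}\int\rho\,\big(|\nabla_zU|^2+|\Delta U|^2+\delta^{-2}|\nabla U|^2\big).
$$

*Proof:* Mollifying away from the origin, we may assume $U\in C_0^\infty$. We use $U\Delta U=\frac12\Delta(U^2)-|\nabla U|^2$ and the fact that $\rho$ is a fundamental solution. The left-hand side becomes $\frac12U(0)^2+B$, where

$$
B=\int\Big(\rho\,(|\nabla_zU|^2+|\Delta U|^2)+2\Delta U\,\nabla\rho\cdot\nabla U-\Delta\rho\,|\nabla U|^2\Big).
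$$

Let $U_\tau$ be the radial derivative in $z$. Integration by parts in $x$, and then in $\tau$ with the measure $\tau\,d\tau$, gives

$$
2\int U_\tau\,(\rho\,\Delta U+\nabla\rho\cdot\nabla U)=-\int\rho\,\partial_\tau|\nabla U|^2=\int\Big(\rho_\tau+\frac\rho\tau\Big)|\nabla U|^2 .
$$

Since $|\nabla_zU|\ge|U_\tau|$, we conclude that

$$
B\ge\int\rho\Big(U_\tau-\Delta U-\frac{\nabla\rho\cdot\nabla U}\rho\Big)^2+\int\Big(\rho_\tau+\frac\rho\tau-\Delta\rho-\frac{|\nabla\rho|^2}\rho\Big)|\nabla U|^2 .
$$

By Lemma 6.1 and $\tau\le\delta^2$, this gives $B\ge\frac1{60}\int\rho\,\delta^{-2}|\nabla U|^2$. On the other hand, (6.1) implies

$$
B\ge\int\rho\,\big(|\nabla_zU|^2+\tfrac12|\Delta U|^2\big)-c\int\rho\,\delta^{-2}|\nabla U|^2.
$$

A convex combination of the two bounds proves the lemma. □

We pass to $\Gamma\times\mathbb R^2$, with $z=(t,s)$. Let $\mathcal H$ be the space of all $U\in L^2$ with $\nabla_zU,AU\in L^2$, equipped with the inner product

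$$
\mathbf a(U,\Phi)=\int(\nabla_zU\cdot\nabla_z\Phi+AU\,A\Phi)\,dS_0\,dz .
$$

Its norm dominates the $L^2$-norms of $U$, $\nabla U$ and $\nabla^2U$. We use the notation $\mathbf a(U,\Phi)$ whenever the integral converges. Given a *pole* $(x_0,z_0)$, we now write

$$
\delta=(|x-x_0|^4+|z-z_0|^2)^{1/4},\qquad
\mathcal E(U)=\int(1+\delta^{-d})\big(|\nabla_zU|^2+|AU|^2+\delta^{-2}|\nabla U|^2\big).
$$

The set $\{\delta<r\}$ has measure at most $cr^4\min\{1,r\}^d$. All constants below are independent of the pole.

We transplant $\rho$ to a neighborhood of the pole by normal coordinates at $x_0$. Let $\zeta$ be a fixed cut-off function in these coordinates, equal to one near the pole, and put $\varrho=\zeta^2\rho+C_0$.

LEMMA 6.3. *There are $C_0\ge1$ and $c_0>0$ such that every $U\in\mathcal H\cap L^\infty$ that is smooth near the pole satisfies*

$$
\mathbf a(U,\varrho U)\ge\tfrac12U(x_0,z_0)^2-\tfrac18\|U\|_\infty^2+c_0\,\mathcal E(U).
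$$

*Proof:* The integrands of $\mathbf a(U,\zeta^2\rho U)$ and $\mathbf a(\zeta U,\rho\zeta U)$ agree near the pole. The two numbers therefore differ by at most $c\|U\|^2_{\mathcal H}$. In normal coordinates,

$$
dS_0=(1+O(\delta^2))\,dx,\qquad A=-\Delta+O(\delta^2)\nabla^2+O(\delta)\nabla+1 .
$$

Apply Lemma 6.2 to $\zeta U$. By (6.1), passing from the Euclidean expressions to those on $\Gamma$ causes on either side an error of at most

$$
c\int_{\operatorname{supp}\zeta}\delta^2\rho\,\big(|\nabla_zU|^2+|\nabla^2U|^2+\delta^{-2}|\nabla U|^2+\delta^{-4}U^2\big).
$$

Here $\delta^2\rho$ is bounded because $d\le2$, and $\delta^{-4}$ is integrable over $\operatorname{supp}\zeta$. For the third term we use the Gagliardo-Nirenberg inequality $\|\nabla U\|^2_{L^4}\le c\|U\|_\infty\|U\|_{\mathcal H}$. For the fourth we split off a small neighborhood of the pole. Altogether the error is at most $\frac18\|U\|^2_\infty+c\|U\|^2_{\mathcal H}$.

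For large $C_0$, the term $\mathbf a(U,C_0U)=C_0\|U\|^2_{\mathcal H}$ absorbs $c\|U\|^2_{\mathcal H}$ and also controls the part of $\mathcal E(U)$ away from the pole. □

The weight $\varrho$ is comparable to $1+\delta^{-d}$ and satisfies the derivative bounds in (6.1).

*Proof of Theorem 3.2:* Put $f=f'+f''$ and $w=\Lambda^{-1}h$. The function $w$ is bounded on $\Gamma\times\mathbb R$ and vanishes for $t<0$. If $\varphi\in D(\Lambda)$ vanishes for $t<0$, then $S((\Lambda\varphi)|_\Sigma)=\varphi|_\Sigma$ by causality. Testing (3.9) with $\Lambda\varphi$, we obtain for such $\varphi$

$$
(\Lambda w,\Lambda\varphi)\le(f,\Lambda\varphi)\qquad\text{provided that }w\varphi\ge0. \tag{6.5}
$$

The potential $V$ will not appear again.

*a) Extension.* We have $\Lambda^*\Lambda=(-\partial_t^2+A^2)^{1/2}$. Define $W(\cdot,\cdot,s)=e^{-|s|\Lambda^*\Lambda}w$. By the spectral theorem, $W\in\mathcal H$, and for $s\ne0$ it is a smooth solution of $-\Delta_zW+A^2W=0$. Likewise, the trace $\varphi$ at $s=0$ of any $\Phi\in\mathcal H$ belongs to $D(\Lambda)$, with

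$$
2\|\Lambda\varphi\|_2^2\le\|\Phi\|^2_{\mathcal H},\qquad\mathbf a(W,\Phi)=2(\Lambda w,\Lambda\varphi). \tag{6.6}
$$

The number $W_\infty=\|W\|_\infty$ is finite. To see this, note that $W$ is the convolution in $t$ of $w$ with $\frac{|s|}{\pi|z|^2}\,|z|A\,K_1(|z|A)$, where the modified Bessel function $K_1$ satisfies

$$
\lambda K_1(\lambda)=(1+\lambda)e^{-\lambda}+\lambda^2\int_1^\infty\big(\sqrt{a^2-1}-a\big)e^{-a\lambda}\,da .
$$

By (3.3), the operators $(\sigma A)^ie^{-\sigma A}$, $i\le2$, are uniformly bounded in $L^\infty(\Gamma)$. Hence so are the operators $|z|A\,K_1(|z|A)$, and $W$ is bounded. Conversely, $\|w\|_\infty\le W_\infty$.

*b) The second weight.* Fix a pole with $z_0=(t_0,s_0)$, $s_0>0$. For $0<\beta<1/2$ let

$$
D=(|z_0|^2+|z|^2+|x-x_0|^4)^{1/4},\qquad m=\big(2|z||z_0|/D^4\big)^\beta,\qquad U=mW .
$$

Then $m\le1$, with equality at the pole. Furthermore $\delta\le cD$, $|z|\le D^2$, and

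$$
|\nabla_z\log m|\le c\beta|z|^{-1},\qquad|\nabla^i\log m|\le c\beta D^{-i}\quad(i=1,2). \tag{6.7}
$$

The function $W$ vanishes on the half-line $\{s=0,\ t<0\}$. Wirtinger's inequality therefore gives $\int|z|^{-2}W^2\le4\int|\nabla_zW|^2$ on almost every circle $\{x\}\times\{|z|=\text{const}\}$. Thus $U\in\mathcal H$, and $U$ satisfies the same inequality. With $\Theta=\mathcal E(U)^{1/2}+W_\infty<\infty$, we claim that

$$
\int(1+\delta^{-d})\big(|z|^{-2}+|z|^{-1}\delta^{-2}\big)U^2\le c\,\Theta^2, \tag{6.8}
$$

where $c$ is independent of $\beta$.

On the set $\{|z_0|/2\le|z|\le2|z_0|,\ |x-x_0|^2\le|z_0|\}$ we have $\delta\le c|z_0|^{1/2}$. There we use $|U|\le W_\infty$ and

$$
\int_{\delta<r}(1+\delta^{-d})\,\delta^{-i}\le cr^{4-i},\qquad i=0,2.
$$

The complement of this set is a union of circles. On it, $\delta$ is comparable to $D$, which is constant on each circle, and $\delta^{-2}\le c|z|^{-1}$. Wirtinger's inequality applies there, and (6.8) follows.

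*c) Testing.* Let $\Phi=m\varrho U$. Its trace $\varphi=m^2\varrho w$ is admissible in (6.5). Although $\Phi$ is singular at the pole, the identity in (6.6) remains valid. Indeed, $\Phi$ is the sum of an element of $\mathcal H$ and a function with compact support in $\{s>0\}$. The latter has integrable derivatives $\nabla_z$ and $\nabla^2$, and it contributes nothing because $W$ is a smooth solution there.

We compare $\mathbf a(W,\Phi)=\mathbf a(m^{-1}U,m\varrho U)$ with $\mathbf a(U,\varrho U)$. The terms with $z$-derivatives differ by

$$
-U^2\,\nabla_z\log m\cdot\nabla_z\varrho-\varrho\,U^2|\nabla_z\log m|^2 .
$$

For the remaining terms, (6.7) gives

$$
\begin{aligned}
|mA(m^{-1}U)-AU|&\le c\beta\,(D^{-1}|\nabla U|+D^{-2}|U|),\\
|m^{-1}A(m\varrho U)-A(\varrho U)|&\le c\beta\varrho\,(D^{-1}|\nabla U|+D^{-1}\delta^{-1}|U|),\\
|A(\varrho U)|&\le c\varrho\,(|AU|+\delta^{-1}|\nabla U|+\delta^{-2}|U|).
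\end{aligned}
$$

Using $\delta\le cD$, $D^{-2}\le|z|^{-1}$ and (6.8), we find $|\mathbf a(W,\Phi)-\mathbf a(U,\varrho U)|\le c\beta\,\Theta^2$. We now fix $\beta<1/q-1/2$ so small that Lemma 6.3, (6.5) and (6.6) imply

$$
\tfrac12W(x_0,z_0)^2+\tfrac{c_0}2\,\mathcal E(U)\le\tfrac14W_\infty^2+2(f,\Lambda\varphi). \tag{6.9}
$$

*d) The right-hand side.* We show that

$$
|(f,\Lambda\varphi)|\le cM\Theta. \tag{6.10}
$$

The following consequence of (6.6) and (6.8) will be used twice. Let $r\le1$, and let $\vartheta$ be supported in $\{\delta\le4r\}$ with $|\nabla^i\vartheta|\le\lambda r^{-i}$ for $i\le2$ and $|\nabla_z\vartheta|\le\lambda(r^{-2}+|z|^{-1})$. Then

$$
\|\Lambda((\vartheta U)|_{s=0})\|_2\le\|\vartheta U\|_{\mathcal H}\le c\,\lambda\,r^{d/2}\,\Theta. \tag{6.11}
$$

Let $r_j=2^{-j}$, $j\ge0$, and $\tau_k=2^{-k}$, $k\in\mathbb Z$. Choose smooth dyadic partitions of unity $\psi_j(\delta)$ and $\chi_k(|z|)$. Here $\psi_0$ is supported in $\{\delta\ge1/2\}$, $\psi_j$ in $\{r_j/2\le\delta\le2r_j\}$ for $j\ge1$, and $\chi_k$ in $\{\tau_k/2\le|z|\le2\tau_k\}$.

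Put $\varphi_j=\psi_j\varphi$ and $\varphi_{jk}=\chi_k\varphi_j$. Let $m_{jk}$ be the supremum of $m$ on the support of $\psi_j\chi_k$, and $m_{jk}=0$ if this support is empty. Only finitely many $\varphi_j$ are nonzero, since $s_0>0$. By (6.8) and (6.6), $\sum_k\varphi_{jk}$ converges to $\varphi_j$ in $D(\Lambda)$.

Let $j\ge1$, $r=r_j$ and $X_0=(x_0,t_0)$. By (6.11), $\|\Lambda\varphi_j\|_2\le cr^{-d/2}\Theta$. Moreover, $\varphi_j$ is supported in $\bar B_{4r}(X_0)$ and bounded by $cr^{-d}\Theta$. The kernel bound for $\Lambda$ gives $|\Lambda\varphi_j|\le cr^2|X-X_0|^{-d-3}\Theta$ outside $B_{8r}(X_0)$. The same arguments apply to $\varphi_{jk}$. With $\phi=(1+|X-X_0|/r)^{1+d/2}$ we obtain

$$
\|\phi\,\Lambda\varphi_j\|_2\le cr^{-d/2}\Theta,\qquad\|\phi\,\Lambda\varphi_{jk}\|_2\le c\,m_{jk}\,r^{-d/2}\Theta. \tag{6.12}
$$

For $j=0$ these bounds hold with $\phi=1$ and $r=1$, directly by (6.6) and (6.8).

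Hölder's inequality gives $\|f'/\phi\|_2\le cMr^{3(d+2)/10}$. Therefore $|(f',\Lambda\varphi_j)|\le cM\Theta\,r_j^{(3-d)/5}$, and these terms are summable.

By causality, $\Lambda\varphi_{jk}$ vanishes for $t<\tau_k/2$. Integrating over $\Gamma$ and applying Hölder's inequality with exponents $1/\beta$ and $1/(1-\beta)$, we get for $j\ge1$

$$
r^{-d}\int_{\Sigma\cap\{t>\tau_k/2\}}\frac{dX}{\phi^2\,t}\le c\int_{\tau_k/2}^\infty\Big(1+\frac{|t-t_0|}{r^2}\Big)^{-1}\frac{dt}t\le c\Big(\frac{r^2}{\tau_k}\Big)^\beta .
$$

The final bound also holds for $j=0$, since $t<T$ on $\Sigma$. Hence

$$
|(f'',\Lambda\varphi)|\le cM\Theta\sum_{j,k}m_{jk}\,(r_j^2/\tau_k)^{\beta/2}.
$$

We split the nonzero terms of this sum into three groups.

- If $j\ge1$ and $8r_j^2\le|z_0|$, then $\tau_k$ is comparable to $|z_0|$, and $m_{jk}\le1$.
- If $j\ge1$ and $8r_j^2>|z_0|$, then $\tau_k\le cr_j^2$ and $m_{jk}\le c\,(\tau_k/r_j^2)^\beta(|z_0|/r_j^2)^\beta$.
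- If $j=0$, then $m_{0k}\le c\min\{1,\tau_k^\beta\}$.

Each group is dominated by geometric series whose sums are bounded independently of the pole. This proves (6.10).

From (6.9), (6.10) and Young's inequality,

$$
\tfrac12W(x_0,z_0)^2+\tfrac{c_0}4\,\mathcal E(U)\le\tfrac14W_\infty^2+cMW_\infty+cM^2 .
$$

We take the supremum over all poles. Since $W$ is even in $s$ and $W_\infty$ is finite,

$$
\|w\|_\infty\le W_\infty\le cM,\qquad\text{and}\qquad\Theta\le cM\ \text{ for every pole}. \tag{6.13}
$$

*e) The Morrey norm.* Let $X_0=(x_0,t_0)$, $r\le1$ and $B_r=B_r(X_0)$. We choose the pole $(x_0,z_0)$ with $z_0=(t_0,r^2)$. Let $\psi$ be a cut-off function of $\delta/r$ that equals one for $\delta\le3r$ and vanishes for $\delta\ge4r$. On the plane $s=0$ we have $\psi=1$ in $B_{2r}(X_0)$. The kernel bound for $\Lambda$ and (6.13) thus give

$$
|\Lambda((1-\psi)w)|\le cM/r\quad\text{in }B_r .
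$$

Write $\psi w=\sum_kw_k$ with $w_k=\psi\chi_kw$, and put $\ell_k=\min\{\tau_k,r^2\}$. On the support of $\psi$ we have $r^2\le|z_0|\le|z|+16r^2$, and $D^2$ is comparable to $|z_0|$. Hence $m\ge c^{-1}(\ell_k/r^2)^\beta$ on the support of $\psi\chi_k$. Applying (6.11) with $\vartheta=\psi\chi_k/m$, we get

$$
\|\Lambda w_k\|_2\le cM\,r^{d/2}(r^2/\ell_k)^\beta .
$$

The function $\Lambda w_k$ vanishes for $t<0$. On $B_r\cap\{0<t\le4\tau_k\}$, which has measure at most $cr^d\ell_k$, we use Hölder's inequality. For $t>4\tau_k$, (3.4) and (6.13) give $|\Lambda w_k|\le cM\tau_k\,t^{-3/2}$. Together,

$$
\|\Lambda w_k\|_{L^q(B_r)}\le cM\,r^{(d+2)/q-1}\,(\ell_k/r^2)^{1/q-1/2-\beta}.
$$

The last exponent is positive, and only a bounded number of nonzero $w_k$ have $\tau_k>r^2$. Summing over $k$ and recalling $h=\Lambda w$, we obtain $\|h\|_{\mathcal M^q}\le cM$. Together with (6.13), this proves the theorem. □
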